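# Why Is the Policy Gradient Not a Gradient?

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient algorithms commonly discount their action values while giving every timestep the same weight. Nota and Thomas proved that the resulting expected update can fail to be the gradient of any function, even locally, for every discount factor below one. Their proof rewrites the update as a weighted sum of value gradients and then appeals to the symmetry of second derivatives. We prove the full theorem with neither step. In our counterexample, an agent decides whether to bet on a fair game. The update to the betting parameter is zero, so an objective could not depend on that parameter. The update to the other parameter does depend on it, which is a contradiction.

## 1 Introduction

In *reinforcement learning* (RL), a *policy gradient method* trains an agent by adjusting the parameters of a stochastic *policy*. When rewards are discounted by a factor $\gamma$, the *policy gradient theorem* [6] prescribes a weight of $\gamma^t$ for the adjustment made at time $t$. Thomas [7] pointed out that popular algorithms leave this weight out. Nota and Thomas [3] then showed that no change of objective accounts for the omission: in some tasks, the expected update is not a gradient at all.

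We give a shorter proof of their theorem. The idea is to choose a task in which one component of the update vanishes identically. The agent picks three bits, $A_0$, $A_1$ and $A_2$, and is paid
$$A_0(A_2-A_1).$$
The first bit says whether the agent bets, and the other two are tosses of one adjustable coin. The game is fair whatever the coin's bias, so the decision to bet receives no update. When the agent does bet, the coin receives credit $1$ for the later toss but only blame $\gamma$ for the earlier one. Its update is therefore proportional to the probability of betting. No objective can ignore that probability while having a slope proportional to it.

Section 4 contains the complete proof. Section 5 shows that the same argument settles the original counterexample, and Section 6 compares it with earlier work.

## 2 Notation

We use the setting of [3]. A finite episodic *Markov decision process* (MDP) has finite sets of states and actions, a transition function, a bounded reward function, an initial state distribution, and a *discount factor* $\gamma\in[0,1]$. The state, action and reward at time $t\ge 0$ are $S_t$, $A_t$ and $R_t$. With probability one, the agent reaches a *terminal absorbing state* $s_\infty$, in which all rewards are zero.

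A *parameterized policy* takes action $a$ in state $s$ with probability $\pi^\theta(s,a)>0$. All expectations are under this policy, and all gradients are with respect to $\theta$. The *compatible features* and the *action-value function* are
$$
\psi^\theta(s,a)=\nabla\ln\pi^\theta(s,a),
\qquad
Q^\theta_\gamma(s,a)=\mathbb E\Big[\sum_{k=0}^\infty\gamma^kR_{t+k}\,\Big|\,S_t=s,\ A_t=a\Big],
$$
where $0^0=1$. In particular, $Q^\theta_\gamma(s_\infty,a)=0$. The *discounted objective* is $J_\gamma(\theta)=\mathbb E[\sum_t\gamma^tR_t]$. We write $\sigma(u)=1/(1+e^{-u})$ for the sigmoid, which is smooth and satisfies $0<\sigma<1$ and $\sigma'>0$.

## 3 Problem Statement

The object of study is the expected update
$$
F_\gamma(\theta)=\mathbb E\Big[\sum_{t=0}^\infty\psi^\theta(S_t,A_t)\,Q^\theta_\gamma(S_t,A_t)\Big],
\tag{1}
$$
which is also written $\nabla J_?(\theta)$ in [3]. Multiplying the $t$-th summand by $\gamma^t$ would give $\nabla J_\gamma$ [6], although we never use this fact. We address two questions:

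- Is there an MDP in which the absence of an objective can be read directly from (1)?
- Does the same reasoning explain the counterexample of Nota and Thomas?

## 4 $F_\gamma$ Is Not a Gradient in a Fair Game

This section answers the first question. We state the theorem in its full, local form, as it appears in Section 4 of the October 2026 revision of [3]. The proof defines the MDP, evaluates (1), and draws the contradiction.

**Theorem 4.1 (Nota and Thomas).** *One can fix a finite episodic MDP, apart from its discount factor, and a positive, smooth policy parameterization $\pi^\theta$, $\theta\in\mathbb R^2$, so that the following holds for all $\gamma\in[0,1)$. If $U\subseteq\mathbb R^2$ is open and nonempty, then there is no differentiable $J:U\to\mathbb R$ with $\nabla J=F_\gamma$ on $U$.*

*Proof.* The actions are $0$ and $1$, and every episode ends after three actions. Until then, the state is the string of actions taken so far, starting from the empty string $\varnothing$. The rewards are $R_0=R_1=0$ and $R_2=A_0(A_2-A_1)$. The policy takes action $1$ with probability $p=\sigma(\theta_1)$ in state $\varnothing$, and with probability $q=\sigma(\theta_2)$ in every other state. It is positive and smooth, and nothing so far involves $\gamma$.

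The bits $A_0,A_1,A_2$ are independent with means $p,q,q$. Hence, for bits $x,y,z$, the action values in the states $\varnothing$, $x$ and $xy$ are
$$
Q^\theta_\gamma(\varnothing,x)=\gamma^2x(q-q)=0,\qquad
Q^\theta_\gamma(x,y)=\gamma x(q-y),\qquad
Q^\theta_\gamma(xy,z)=x(z-y).
$$
Since $\pi^\theta\psi^\theta=\nabla\pi^\theta$ and the two action probabilities sum to one, the mean of the $t$-th summand of (1) given $S_t=s$ is
$$
\big(Q^\theta_\gamma(s,1)-Q^\theta_\gamma(s,0)\big)\,\nabla\pi^\theta(s,1).
\tag{2}
$$
At times $0$, $1$ and $2$, the difference in parentheses equals $0$, $-\gamma A_0$ and $A_0$, respectively. Taking expectations and adding gives
$$
F_\gamma(\theta)=(1-\gamma)\,p\,\nabla q=\big(\,0,\ \ (1-\gamma)\,\sigma(\theta_1)\,\sigma'(\theta_2)\,\big).
\tag{3}
$$

Suppose that $\nabla J=F_\gamma$ on $U$, and restrict to an open axis-parallel square inside $U$. There $\partial J/\partial\theta_1=0$, so $J$ is a function of $\theta_2$ alone, and hence so is $\partial J/\partial\theta_2$. But the second component of (3) is strictly increasing in $\theta_1$, a contradiction. $\square$

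The example gives slightly more than the theorem asks for. Both initial actions have value zero, so $J_\gamma(\theta)=0$ for every $\theta$ and every $\gamma\in[0,1]$. Thus the update can fail to be a gradient even when the discounted and undiscounted objectives are both constant in $\theta$.

## 5 The Original Counterexample Fails for the Same Reason

Our MDP is one step longer than that of Nota and Thomas, and it shares a parameter among several states. Theorem 4.1 permits both features. We now answer the second question by showing that one subtraction lets us do without them.

In the MDP of [3], the agent starts in $s_1$. Action $1$ leads from $s_1$ to $s_2$, and every other state-action pair ends the episode. Taking action $1$ in $s_2$ earns a reward of $1$, and all other rewards are zero. The policy takes action $1$ with probability $p=\sigma(\theta_1)$ in $s_1$ and $q=\sigma(\theta_2)$ in $s_2$, and is uniform in $s_\infty$.

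**Corollary 5.1.** *The conclusion of Theorem 4.1 also holds for this MDP and policy.*

*Proof.* The difference of action values in (2) is $\gamma q$ in $s_1$. It is $1$ in $s_2$, which is reached with probability $p$. Therefore
$$
F_\gamma=\gamma q\,\nabla p+p\,\nabla q=\nabla(\gamma pq)+(1-\gamma)\,p\,\nabla q .
$$
If $\nabla J=F_\gamma$ on $U$, then the gradient of $J-\gamma pq$ on $U$ is the field (3), which we have shown to be impossible. $\square$

Here $\gamma pq$ is the discounted objective. The update in the fair game is therefore exactly the bias $F_\gamma-\nabla J_\gamma$ of the original example. Making the game fair removes the true gradient and leaves only the part that causes the failure.

## 6 Literature Review

### 6.1 The Original Proof

Theorem 4.1 and Corollary 5.1 are results of Nota and Thomas [3], and theirs is the only earlier proof that we know of. It has two stages. The first establishes, for a general MDP, the identity
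$$
F_\gamma(\theta)=\sum_{s\ne s_\infty}\Big(\Pr(S_0=s)+(1-\gamma)\sum_{t\ge1}\Pr(S_t=s)\Big)\nabla V^\theta_\gamma(s),
$$
where $V^\theta_\gamma$ is the state-value function. This requires the series for $\nabla V^\theta_\gamma$ from [6], an integrability argument, a rearrangement of infinite sums, and a telescoping choice of weights. The second stage evaluates the identity on the example and differentiates both components. It then observes that an objective would be twice continuously differentiable, and obtains a contradiction with the Clairaut–Schwarz theorem.

Our proof uses neither stage. It differentiates no value function, sums only three terms, and takes no second derivative. The contradiction rests on the fact that a function with zero derivative on an interval is constant. We do not recover the general identity, which has other uses. For example, Nota [2] builds on it to prove convergence when $\gamma$ is gradually increased to one.

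We do borrow from the examples in [3]. The sigmoid policy, and the use of a first action to control whether a later decision matters, come from their counterexample. A shared parameter receiving updates of opposite signs appears in their example of a pessimal limiting policy.

### 6.2 Later Work

Formula (2) is standard. Pan et al. [4] use such a direct calculation on essentially the MDP of Section 5, in order to locate the limiting policy when the two states are aliased. Che et al. [1] give a continuing task with one shared parameter and opposite rewards in two states. There the biased update cancels although the discounted objective varies, which is the reverse of what happens in our game. Both papers cite [3] for the nonexistence of an objective. Schwab [5] determines when a different, length-normalized update is a gradient, again through the symmetry of mixed partial derivatives.

A direct calculation in the style of [4] would already replace the first stage of the original proof. For $\gamma>0$, however, it leaves a field whose two components each depend on both parameters. Our contribution is a single MDP in which one component is zero for every $\gamma$, so that the second stage is unnecessary as well.

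## 7 Conclusions

The theorem of Nota and Thomas follows from one fair bet. When the outer discount is dropped, a parameter can receive no update while still setting the size of another parameter's update, and no gradient behaves in this way (Section 4). The original counterexample is this same field plus a true gradient (Section 5). As in [3], these statements concern the exact, on-policy, episode-summed update, and they assert failure in some MDPs rather than in all of them.

## References

[1] F. Che, G. Vasan, and A. R. Mahmood. Correcting discount-factor mismatch in on-policy policy gradient methods. In *International Conference on Machine Learning*, 2023. arXiv:2306.13284.

[2] C. Nota. On the convergence of discounted policy gradient methods. arXiv:2212.14066.

[3] C. Nota and P. S. Thomas. Is the policy gradient a gradient? In *International Conference on Autonomous Agents and Multiagent Systems*, 2020. arXiv:1906.07073, revised October 2026.

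[4] H. Pan, D. Ye, X. Duan, Q. Fu, W. Yang, J. He, and M. Sun. Revisiting estimation bias in policy gradients for deep reinforcement learning. arXiv:2301.08442, 2023.

[5] L. D. Schwab. Ascent conditions for length-normalized single-rollout policy updates. arXiv:2610.14670, 2026.

[6] R. S. Sutton, D. McAllester, S. Singh, and Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. In *Advances in Neural Information Processing Systems 12*, 2000.

[7] P. S. Thomas. Bias in natural actor-critic algorithms. In *International Conference on Machine Learning*, 2014.
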